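\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,mathrsfs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{lemma}{Lemma}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathscr K}

\begin{document}

\title{On the exact exchange rate between finite sequential designs
with categorical outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two finite sequential designs based on the same treatments with categorical
outcomes are compared by asking how many subjects of a target design can be
simulated per subject of a source design, without error and for all values of
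the outcome probabilities at once. If the exposure rates of the source are
bounded away from zero, as they always are for a single treatment, this
exchange rate is shown to be the infimum, over an explicit region, of the ratio
of the logarithms of the two leaf generating polynomials. At every smaller
rate, a large study run under the target design can even be continued, with no
observation discarded, until its sufficient statistic has exactly the
distribution it has under the source design. If an exposure rate of the source
tends to zero at the boundary of the parameter space, the formula can fail. It
is restored by a pilot sample of negligible relative size, and in this form it
extends to response-adaptive designs with a finite irreducible memory.
\end{abstract}

\section{Introduction}

In a sequential design, what is done next to a subject depends on the responses
seen so far. A treatment may be repeated after a failure, a test may be
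confirmed, or a second-line therapy may follow the first. When the responses are
categorical, such a design is a staged tree \citep{SA}. \citet{KR} showed that
the asymptotic covariance of the maximum likelihood estimator for each treatment
is inversely proportional to its \textit{exposure rate}, the expected number of
times a subject receives it, and pointed out the consequences for sample size
calculation. Their result tells how many subjects two designs need in order to
reach the same asymptotic variance. The present paper asks the corresponding
question for all statistical purposes at once. How many subjects of a target
design $\B$ can be replaced by $N$ subjects of a source design $\A$, if every
test, estimator and confidence set available under $\B$ is to be reproduced
under $\A$ with exactly the same distribution, whatever the parameter?

This is comparison of experiments in the sense of \citet{Bl}, who also raised
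the question of comparing large samples. For two parameter values, \citet{Mu}
proved that the exchange rate between bounded experiments is the smallest ratio
of their R\'enyi divergences. \citet{Fa} treated finitely many parameter values
and finite sample spaces, and \citet{Ha} extended the theory to general sample
spaces, again with a finite parameter set. The algebraic theorem used by
\citet{Fa}, Theorem 8.6 of \citet{Fr}, has this finiteness among its hypotheses.
Other comparisons that involve sequential sampling were studied by \citet{Gr}
and \citet{LL}. The parameter of a sequential design ranges over a continuum,
and the leaf probabilities vanish on its boundary. Results for finite subsets do
not settle this case, because the required sample size and the simulation rule
depend on the subset. To our knowledge, the exchange rate between sequential
designs has not been determined before.

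The answer involves one polynomial for each design. Let $Z_\A(x)$ be the sum of
the leaf probabilities of $\A$, with the edge probabilities replaced by free
positive variables $x$. If the exposure rates of $\A$ are bounded away from zero,
then for every finite target design $\B$ with at least one trial the exchange
rate is
\begin{equation}\label{rho}
\rho(\A,\B)=\inf\left\{\frac{\log Z_\A(x)}{\log Z_\B(x)}:\ x\in D,\ Z_\B(x)\ne1\right\}.
\end{equation}
Here $D$ consists of the points at which the variables of every treatment sum to
at least one, together with those at which they all sum to at most one. The
ratios of exposure rates are the limits of (\ref{rho}) at the parameter space,
and $\rho$ can be strictly smaller than all of them. The assumption on $\A$ holds
for every one-treatment design and for all the examples of \citet{KR} that have
one or two florets.

Section \ref{secDesigns} sets up the comparison and proves that $\rho$ is an upper
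bound. Section \ref{secRate} shows that, under the assumption above, every
smaller rate is attained, and that this can be done by continuing the target
study. Section \ref{secPilot} gives a source with vanishing exposure whose
exchange rate is $\rho/3$. It then proves that $o(N)$ additional trials restore
the rate $\rho$ for every source, and extends this statement to designs that
adapt from one subject to the next through a finite irreducible memory. Section
\ref{secDisc} discusses the results. The longer proofs are in the Appendix.

\section{Sequential designs and their generating polynomials}\label{secDesigns}

There are $F$ treatments. A trial of treatment $f$ has $J_f\ge2$ outcomes, with
probabilities $\theta_{f1},\dots,\theta_{fJ_f}$. Put $J=\sum_fJ_f$. The parameter
space $\Theta$ is the product of the $F$ open simplices, and $\bar\Theta$ is its
closure.

\begin{definition}
A \textit{design} is a finite rooted tree with inner nodes of two kinds. A node
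of \textit{floret} $f$ is a trial of treatment $f$, and its $J_f$ outgoing edges
have the probabilities $\theta_{fj}$. At a \textit{randomization node}, the
outgoing edges have known positive probabilities. The observation is the leaf
reached.
\end{definition}

For a node $v$, let the \textit{count vector} $\mu_v\in\mathbb N^J$ record how
often each outcome of each treatment occurs on the path to $v$, and let $c_v$ be
the product of the known probabilities on this path. The node is reached with
probability $p_v(\theta)=c_v\theta^{\mu_v}$, so the count vector of the observed
leaf is a sufficient statistic. In the variables $x=(x_{fj})$, define
\[
Z(x)=\sum_{\text{leaves }i}c_ix^{\mu_i},\qquad
G_f(x)=\sum_{v\text{ in floret }f}c_vx^{\mu_v},\qquad
\sigma_f=\sum_{j}x_{fj}.
\]
A subscript will indicate the design when needed, and any such $Z$ is called a
\textit{design polynomial}. On $\Theta$ one has $Z=1$, and $G_f(\theta)$ is the
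exposure rate of treatment $f$. Elsewhere, $1/Z(x)$ is the overall effect that
would have to be added to the multiplicative model to normalize it.

The monomials of the children of a node of floret $f$ add up to $\sigma_f$ times
the monomial of that node, and at a randomization node the total is unchanged.
Therefore
\begin{equation}\label{tele}
Z-1=\sum_f(\sigma_f-1)G_f .
\end{equation}
Write $\sigma^m=\prod_f\sigma_f^{\,m_{f1}+\dots+m_{fJ_f}}$. For a positive $x$,
define $\bar x\in\Theta$ by $\bar x_{fj}=x_{fj}/\sigma_f$. Then
\begin{equation}\label{pgf}
Z(x)=\sum_ip_i(\bar x)\,\sigma^{\mu_i}.
\end{equation}

Running two designs one after the other multiplies their polynomials, and
choosing between them at random takes a convex combination. The study with $N$
independent subjects under $\A$ is thus a design $\A^N$ with polynomial $Z_\A^N$.
The design with one trial of each treatment is denoted by $\U$, and its
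polynomial by $U=\prod_f\sigma_f$.

\begin{example}\label{exTwo}
Let there be one treatment with two outcomes, and $\sigma=x_1+x_2$. Both of the
following designs begin with two trials. The confirmatory design $\A_0$ makes a
third trial if the first two agree, and the tie-breaking design $\B_0$ does so if
they differ. Their polynomials are
\[
Z_{\A_0}=(x_1^2+x_2^2)\sigma+2x_1x_2,\qquad Z_{\B_0}=x_1^2+x_2^2+2x_1x_2\sigma .
\]
\qed
\end{example}

\begin{definition}
A design $\A$ \textit{can replace} $\B$ if there is a stochastic matrix, not
depending on $\theta$, that maps the leaf distribution of $\A$ to that of $\B$ for
every $\theta\in\Theta$. The \textit{exchange rate} is
\[
R(\A,\B)=\sup\{M/N:\ \A^N\text{ can replace }\B^M\}.
\]
If the matrix is required to work only on a subset $\Theta_0$, the rate is written
$R_{\Theta_0}(\A,\B)$. The design $\B$ \textit{can be completed to} $\A$ if designs
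can be attached to the leaves of $\B$ so that the resulting design has the
polynomial $Z_\A$.
\end{definition}

Completion means that one runs $\B$ and goes on experimenting, without knowing
$\theta$, until the count vector of all the trials made is distributed as under
$\A$. It has an algebraic description. Let $\K$ be the convex cone of polynomials
$\sum_f(\sigma_f-1)H_f$, where each $H_f$ has non-negative coefficients, and write
$P\succeq Q$ if $P-Q\in\K$. This relation is transitive. It is preserved by
addition and by multiplication with polynomials that have non-negative
coefficients. The construction in part (ii) below is a controlled version of the
classical recovery of a stopping rule from its occupation measure
\citep[cf.][]{Ro}.

\begin{proposition}\label{propCompl}
Let $\A$ and $\B$ be designs.
\begin{enumerate}[(i)]
\item $Z_\A\succeq1$. If no path of $\A$ has more than $L$ trials of any one
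treatment, then $U^L\succeq Z_\A$.
\item $\B$ can be completed to $\A$ if and only if $Z_\A\succeq Z_\B$.
\item If $\B$ can be completed to $\A$, then $\A$ can replace $\B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) The first claim is (\ref{tele}). Since
$\sum_ic_ix^{\mu_i}/\sigma^{\mu_i}=\sum_ip_i(\bar x)=1$,
\begin{equation}\label{fill}
U^L-Z_\A=\sum_ic_ix^{\mu_i}\bigl(U^L/\sigma^{\mu_i}-1\bigr).
\end{equation}
Each $U^L/\sigma^{\mu_i}$ is a design polynomial, which gives the second claim.

(ii) Attaching a design with polynomial $Z_i$ to the leaf $i$ adds
$c_ix^{\mu_i}(Z_i-1)\in\K$ to $Z_\B$. Conversely, let
$Z_\A-Z_\B=\sum_f(\sigma_f-1)H_f$, and denote the coefficients of $x^m$ in $Z_\A$,
$Z_\B$, $H_f$ by $a(m)$, $b(m)$, $h_f(m)\ge0$. With $e_{fj}$ the unit vectors,
\[
w(m):=a(m)+\sum_fh_f(m)=b(m)+\sum_{f,j}h_f(m-e_{fj}).
\]
After $\B$ has ended, repeat the following step. At the current count vector $m$,
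stop with probability $a(m)/w(m)$, and make a trial of treatment $f$ with
probability $h_f(m)/w(m)$. By induction on the sum of the entries of $m$, this
step is taken at $m$ with probability $w(m)\theta^m$. In particular, it is never
taken where $w(m)=0$. The tree is finite because the $H_f$ are polynomials, and
the probability of stopping at $m$ is $a(m)\theta^m$.

(iii) Having observed the count vector $m$ under $\A$, draw a leaf $i$ of the
completed design with $\mu_i=m$, with probability proportional to $c_i$. Report
the leaf of $\B$ from which it descends.
\end{proof}

An upper bound on the exchange rate is derived next. Let
\[
D_+=\{x>0:\sigma_f\ge1\text{ for all }f\},\quad
D_-=\{x>0:\sigma_f\le1\text{ for all }f\},\quad D=D_+\cup D_- .
\]
By (\ref{tele}), every design polynomial is at least $1$ on $D_+$ and at most $1$
on $D_-$. Hence $|\log Z|$ is additive on $D$ when designs are run one after the
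other. From now on the target $\B$ is assumed to contain at least one trial. Then
$\rho(\A,\B)$ in (\ref{rho}) is finite, and it is the largest $r$ for which
$|\log Z_\A|\ge r|\log Z_\B|$ on $D$.

\begin{proposition}\label{propNec}
For each $x\in D$ there is a set $\Theta_x\subset\Theta$ of at most three points
with the following property. If a design $\A$ can replace a design $\B$ on
$\Theta_x$, then $|\log Z_\A(x)|\ge|\log Z_\B(x)|$.
\end{proposition}

\begin{proof}
Let $x\in D_-$. For a fixed $f$, put $a=x_{f1}$ and $b=\sigma_f-a$. The quadratic
$t^2-(1+a^2-b^2)t+a^2$ takes the values $a^2$, $a(b^2-(1-a)^2)\le0$ and $b^2$ at
$t=0,a,1$. Its roots $\alpha,\beta$ therefore lie in $(0,1)$, with
$\alpha\beta=a^2$ and $(1-\alpha)(1-\beta)=b^2$. Set $\theta'_{f1}=\alpha$ and
$\theta'_{fj}=(1-\alpha)x_{fj}/b$ for $j\ge2$, and define $\theta''$ likewise from
$\beta$. Then $x=\sqrt{\theta'\theta''}$ component-wise, so
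\[
Z(x)=\sum_i\sqrt{p_i(\theta')p_i(\theta'')}.
\]
The summand is a concave function of the two probabilities, homogeneous of degree
one. Thus a stochastic matrix cannot decrease the sum, and $Z_\A(x)\le Z_\B(x)$.

Let $x\in D_+$. The point with coordinates $x_{fj}/\sigma_f^2$ lies in $D_-$, and
so it can be written as $\sqrt{\theta'\theta''}$. Then
$x=\bar x^2/\sqrt{\theta'\theta''}$ and
\[
Z(x)=\sum_i\frac{p_i(\bar x)^2}{\sqrt{p_i(\theta')p_i(\theta'')}} .
\]
The summand is now convex and homogeneous of degree one, so $Z_\A(x)\ge Z_\B(x)$.
\end{proof}

\section{The exchange rate for designs with positive exposure}\label{secRate}

\begin{definition}
A design has \textit{positive exposure} if $G_f>0$ on $\bar\Theta$ for every $f$,
that is, if all its exposure rates are bounded away from zero on $\Theta$.
\end{definition}

Every one-treatment design with at least one trial has positive exposure. In
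general, a treatment need not occur on every path. For instance, the two-treatment
regimen in Example 3.1 of \citet{KR} has a path without the second treatment, but
its exposure rates are $1+\zeta_1$ and $1-\zeta_1+\zeta_1^2$.

\begin{theorem}\label{thMain}
Let $\A$ be a design with positive exposure, let $\B$ be any design with at least
one trial, and let $\rho=\rho(\A,\B)$. Then the following statements hold.
\begin{enumerate}[(i)]
\item If $\A^N$ can replace $\B^M$, then $M\le\rho N$.
\item If $0<r<\rho$, then $\B^{\lfloor rN\rfloor}$ can be completed to $\A^N$ for
all sufficiently large $N$.
\item Consequently,
\[
R(\A,\B)=\rho(\A,\B)=\inf_{|\Theta_0|\le3}R_{\Theta_0}(\A,\B).
\]
\end{enumerate}
\end{theorem}

The proof rests on two results that are established in the Appendix. The first
converts inequalities between the values of polynomials into a completion, in the
presence of an auxiliary design $C$. Such an auxiliary factor is known as a
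catalyst, and its repeated use below is a standard device \citep[cf.][]{Fr,Fa}.

\begin{theorem}\label{thCat}
Let $P$ and $Q$ be design polynomials with $|\log P|\ge|\log Q|$ on $D$, and let
$V$ be the polynomial of a design with positive exposure. Then
\[
CVP\succeq CQ
\]
for a design polynomial $C$ that is a product of powers of $(VP+Q)/2$ and of the
polynomials $(1+\sigma_f)/2$.
\end{theorem}

The second result shows that a fixed number of subjects of the source can supply
the catalyst.

\begin{proposition}\label{propPay}
Let $\A$ have positive exposure.
\begin{enumerate}[(i)]
\item For every $L$ and every $\varepsilon\in(0,1]$ there is a $k$ with
$Z_\A^k\succeq\varepsilon+(1-\varepsilon)U^L$.
\item If $\rho(\A,\B)>0$, there is a $k$ with $Z_\A^k\succeq Z_\B$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thMain}]
By Proposition \ref{propNec}, $R\le R_{\Theta_x}\le\log Z_\A(x)/\log Z_\B(x)$ for
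every $x$ in (\ref{rho}). This proves (i), without any assumption on $\A$.

For (ii), choose positive integers $l,m$ with $r<m/(l+1)$ and $m/l\le\rho$. Theorem
\ref{thCat}, with $P=Z_\A^l$, $Q=Z_\B^m$ and $V=Z_\A$, gives
$CZ_\A^{l+1}\succeq CZ_\B^m$. By induction, $CZ_\A^{n(l+1)}\succeq CZ_\B^{nm}$ for
every $n$. By Proposition \ref{propPay}, each factor of $C$ is dominated by a power
of $Z_\A$, so $Z_\A^k\succeq C\succeq1$ for some $k$. Therefore
\[
Z_\A^{k+n(l+1)}\succeq CZ_\A^{n(l+1)}\succeq CZ_\B^{nm}\succeq Z_\B^{nm}.
\]
Take $n=\lfloor(N-k)/(l+1)\rfloor$. For large $N$ one has $nm\ge rN$, and
Proposition \ref{propCompl} gives (ii). It also gives $R\ge\rho$, from which (iii)
follows.
\end{proof}

The relation to the asymptotic variance is seen by multiplying the $f$th block of
a point $\theta\in\Theta$ by $\lambda>1$. At the resulting point of $D_+$,
(\ref{tele}) yields
\begin{equation}\label{local}
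\log Z=(\lambda-1)G_f(\theta)+o(\lambda-1),\qquad\lambda\downarrow1 .
\end{equation}
Hence $\rho\le G_{\A,f}(\theta)/G_{\B,f}(\theta)$ whenever the denominator is
positive. By the covariance formula of \citet{KR}, this ratio is the asymptotic
relative efficiency of the two designs for treatment $f$.

\medskip
\noindent\textbf{Example \ref{exTwo} (revisited).}
Here
\[
Z_{\A_0}-Z_{\B_0}=(\sigma-1)(x_1-x_2)^2 .
\]
The difference has the sign required on $D_+$ and on $D_-$, and it vanishes when
$x_1=x_2$. Thus $R(\A_0,\B_0)=1$. In a large study, confirming agreements is at
least as informative per subject as breaking ties. Reusing the trials one by one
guarantees only the rate $2/3$, and Example \ref{exScreen} will imply that a single
subject of $\A_0$ cannot replace a single subject of $\B_0$.\qed

\begin{example}
Let $F=1$, so that $\U$ is a single trial, and let the paths of $\B$ contain at
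least $d_-$ and at most $d_+$ trials, both values being attained. Formula
(\ref{pgf}), with the limits $\sigma\to0$ and $\sigma\to\infty$, gives
$R(\B,\U)=d_-$ and $R(\U,\B)=1/d_+$. For the tie-breaking design,
$R(\U,\B_0)=1/3$, although its exposure rate never exceeds $5/2$.

The same pair shows that two parameter values do not suffice in Theorem
\ref{thMain}(iii). By Proposition 3 of \citet{Mu}, the rate on a set
$\{\theta,\theta'\}$ of two distinct points is the infimum of the ratios of the
R\'enyi divergences of positive order. These are the ratios
$\log\sigma/\log Z_{\B_0}$ at $x=\theta^t(\theta')^{1-t}$, with $t>0$, $t\ne1$, and
at the points obtained by exchanging $\theta$ and $\theta'$. All these points have
$\min(x_1,x_2)\le1$. Write $Z_{\B_0}=\sigma^2\{1+w(\sigma-1)\}$, where
$w=2x_1x_2/\sigma^2\le\min(1/2,2/\sigma)$. The term in braces is at least
$\sigma^{1/2}$ for $\sigma\le1$, and it is at most
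$\min\{(1+\sigma)/2,3\}\le\sigma^{0.7}$ for $\sigma\ge1$. Every two-point rate is
therefore at least $1/2.7$.\qed
\end{example}

\section{Designs with vanishing exposure and response-adaptive designs}
\label{secPilot}

The assumption of positive exposure cannot be dropped from Theorem \ref{thMain}.

\begin{example}\label{exScreen}
Each subject is first screened and is positive with an unknown probability $h$.
Positive subjects follow $\A_0$ in the design $\A$, and $\B_0$ in the design $\B$.
Negative subjects leave the study. If $u_1,u_2$ are the variables of the screen,
then
\[
Z_\A=u_2+u_1Z_{\A_0},\qquad Z_\B=u_2+u_1Z_{\B_0},
\]
and $\rho(\A,\B)=1$ as before. However, $R(\A,\B)=1/3$.

For the upper bound, suppose that $\A^N$ can replace $\B^M$. Consider the event,
under $\B^M$, that exactly one subject is positive and that outcome $1$ has the
majority for this subject. Its probability is
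$Mh(1-h)^{M-1}\theta_1^2(1+2\theta_2)$. This must be a combination of the leaf
probabilities of $\A^N$ with coefficients in $[0,1]$. Letting $h\to0$ shows that the
leaf with no positive subject has the coefficient $0$. Dividing by $h$ and letting
$h\to0$ again gives
\[
M\theta_1^2(1+2\theta_2)=N\bigl(k_1\theta_1^3+k_2\theta_1^2\theta_2
+k_3\theta_1\theta_2^2+k_4\theta_2^3+2k_5\theta_1\theta_2\bigr),\qquad k_i\in[0,1].
\]
As $\theta_1\to0$, this forces $k_3=k_4=k_5=0$, and then $3M=Nk_2\le N$.

For the lower bound, let $n$ of three subjects of $\A$ be positive. It suffices to
report a positive screen with probability $n/3$, together with three independent
trials from which $\B_0$ can be run. For $n\ge2$, three such trials are at hand.
For $n=1$, use the decomposition
\[
Z_{\A_0}=\tfrac13(x_1+x_2)^3+\tfrac23\,(x_1^3+3x_1x_2+x_2^3).
\]
Assign the observed count vector to one of the two terms, in proportion to its
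coefficients there. The first term is chosen with probability $1/3$ for every
$\theta$, and given this choice, the count vector is that of three independent
trials. Thus $\A^3$ can replace $\B$.\qed
\end{example}

The loss comes from samples in which almost nobody is treated. It disappears if
the source is accompanied by a \textit{pilot} $\U^k$, consisting of $k=o(N)$
unconditional trials of each treatment. This will be shown in a wider setting, in
which the design applied to a subject may depend on the earlier subjects.

\begin{definition}
A \textit{scheme} $\A$ consists of a finite set of states and a design for each
state, whose leaves are labelled with the state in which the next subject starts.
Let $\mathbf Z_\A(x)_{\alpha\gamma}$ be the sum of $c_ix^{\mu_i}$ over the leaves
with label $\gamma$ in the design of state $\alpha$. The scheme is
\textit{irreducible} if the stochastic matrix $\mathbf Z_\A(\theta)$ is irreducible
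for every $\theta\in\bar\Theta$. The Perron root of $\mathbf Z_\A(x)$ is denoted by
$\Lambda_\A(x)$, and the study with $N$ subjects, from a given initial state, by
$\A_N$.
\end{definition}

A randomized play-the-winner rule for two treatments, which switches treatment with
a probability in $(0,1)$ depending on the last response, is an irreducible scheme.
Every design, with or without positive exposure, is an irreducible scheme with one
state, and then $\Lambda=Z$.

\begin{theorem}\label{thPilot}
Let $\A$ and $\B$ be irreducible schemes, let $\B$ contain at least one trial, and
define $\rho$ by (\ref{rho}) with $\Lambda$ in place of $Z$.
\begin{enumerate}[(i)]
\item There are integers $k_N=o(N)$ such that $\B_{\lfloor\rho N\rfloor}$ can be
completed to $\U^{k_N}\A_N$ for every $N$.
\item If $k_N=o(N)$ and $\U^{k_N}\A_N$ can replace $\B_{M_N}$, then
$\limsup M_N/N\le\rho$.
\end{enumerate}
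\end{theorem}

The proof is given in the Appendix. In Example \ref{exScreen}, a pilot of negligible
relative size thus triples the exchange rate.

\section{Discussion and practical implications}\label{secDisc}

The exposure rate measures the sample size of a sequential design as far as the
asymptotic variance is concerned. For exact comparison, its role is taken by the
function $|\log Z|$ on $D$, of which it is the slope at $\Theta$. The rest of the
function describes rare paths, and these matter when all error probabilities are to
be preserved. Prior knowledge that $\theta$ lies in a small open set does not improve
the exchange rate, because a stochastic matrix that works on an open set satisfies
polynomial identities and so works on all of $\Theta$.

The completion property applies to a change of protocol. Under the conditions of
Theorem \ref{thMain}(ii), a study that has been run under $\B$ can be continued so
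that any analysis of the sufficient statistic planned for $\A^N$ remains exactly
valid, and every trial already made is counted. For given $N$ and $M$, the rule can
be found by linear programming. The unknowns are the coefficients of the $H_f$ in
Proposition \ref{propCompl}, and the degree of each $H_f$ is less than that of
$Z_\A^N-Z_\B^M$, because leading terms cannot cancel.

Three questions are left open. The proofs give no explicit bound on the sample size
in Theorem \ref{thMain}(ii), or on $k_N$. The exchange rate without a pilot is not
determined for a general source with vanishing exposure, and Example \ref{exScreen}
shows that it is subject to further constraints. Finally, trees with unbounded path
length are not covered.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thCat}}

The following positivity criterion goes back to \citet{Han}. A short derivation is
included.

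\begin{lemma}
Let $E=\sum_ae_ax^a$ be a non-zero polynomial, with $e_a>0$ for each of its terms.
Put $y_a(x)=e_ax^a/E(x)$, and let $Y$ be the closure of $\{y(x):x>0\}$. If a real
polynomial $\varphi$ is strictly positive on $Y$, then $E^k\varphi(y(x))$ is a
polynomial in $x$ with non-negative coefficients for all large $k$.
\end{lemma}

\begin{proof}
The closure of a log-linear model with the overall effect is the set of points of
the closed simplex that satisfy the binomial equations of the model
\citep[Theorem 3.2]{GMS}. The weights $e_a$ only rescale the homogeneous
coordinates. Hence $Y$ is the set of common zeros, in the simplex, of finitely many
polynomials $b_i$. By compactness, $\varphi+\lambda\sum_ib_i^2$ is positive on the
whole simplex for large $\lambda$. Make it homogeneous by means of $\sum_ay_a$. By
the theorem of \citet{Po}, a form that is positive on the closed simplex has
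non-negative coefficients after multiplication by any sufficiently high power of
$\sum_ay_a$. So for all large $k$, $\varphi$ agrees on $Y$ with a form of degree $k$
that has non-negative coefficients. It remains to substitute $y=y(x)$.
\end{proof}

Put $P'=VP$, and fix designs for $V$, $P$ and $Q$. Let $L\ge1$ bound the number of
trials of each treatment on the paths of the designs of $P'$ and $Q$. Define the
design polynomials
\[
\tau_f=\frac{1+\sigma_f}2,\qquad W=\prod_f\tau_f^L,\qquad T=\frac{P'+Q}2,\qquad E=TW .
\]
Let $\mathscr A$ be the algebra of polynomials in the functions $y_a$ associated with
this $E$. Its elements extend continuously to the compact set $Y$. It contains $g/E$
whenever all the monomials of $g$ occur in $E$. In particular, it contains
$g/W=gT/E$ if $g$ has degree at most $L$ in each block of variables. It therefore
contains
\[
s_f=\frac{\sigma_f-1}{\sigma_f+1}=\frac{(\sigma_f-1)W/\tau_f}{2W},\qquad
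t=\frac{P'-Q}{P'+Q}=\frac{(P'-Q)W}{2E}.
\]
The aim is to write $t=\sum_fs_f\varphi_f$ with $\varphi_f\in\mathscr A$ strictly
positive on $Y$.

\medskip
\noindent\textit{Step 1: a representation without sign conditions.}
By (\ref{tele}),
\[
P'-Q=\sum_f(\sigma_f-1)d_f,\qquad W-T=\sum_f(\sigma_f-1)g_f,
\]
where $d_f=G_{P',f}-G_{Q,f}$ and $g_f=G_{W,f}-G_{T,f}$. Both $d_f$ and $g_f$ have
degree at most $L-1$ in block $f$ and at most $L$ in the other blocks. Since
$tW=(P'-Q)/2+t(W-T)$ and $\sigma_f-1=2\tau_fs_f$,
\[
t=\sum_fs_f\psi_f,\qquad\text{where}\quad
\psi_f=\frac{\tau_fd_f}{W}+2t\,\frac{\tau_fg_f}{W}\in\mathscr A .
\]

\noindent\textit{Step 2: signs on $Y$.}
At each point $\xi\in Y$ the following hold, with vector inequalities read
component-wise.
\begin{enumerate}[(a)]
\item If $s=0$, then $\psi>0$.
\item If $s\ge0$ and $s\ne0$, then $t>0$.
\item If $s\le0$ and $s\ne0$, then $t<0$.
\end{enumerate}
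To prove this, take positive points $x^{(n)}$ with $y(x^{(n)})\to\xi$.

In case (a), all the $\sigma_f(x^{(n)})$ tend to $1$, so a subsequence converges to
some $\theta\in\bar\Theta$. All design polynomials equal $1$ at $\theta$, and exposure
rates add when designs are run one after the other. Thus
\[
\psi_f(\xi)=d_f(\theta)=G_{V,f}(\theta)+G_{P,f}(\theta)-G_{Q,f}(\theta).
\]
By (\ref{local}) and the hypothesis, $G_{P,f}\ge G_{Q,f}$ on $\Theta$, and by
continuity also on $\bar\Theta$. As $G_{V,f}(\theta)>0$, (a) follows.

For (b) and (c), note that the probability that the design of $V$ applies treatment
$f$ is at least $G_{V,f}/L$. It is therefore bounded below by some $\kappa>0$,
uniformly in $f$ and $\theta$. By (\ref{pgf}) and the hypothesis, for every $f$,
\begin{equation}\label{slack}
\frac{P'}{Q}\ge V\ge1+\kappa(\sigma_f-1)\ \text{ on }D_+,\qquad
\frac{P'}{Q}\le V\le1-\kappa(1-\sigma_f)\ \text{ on }D_- .
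\end{equation}
In case (b), $\liminf\sigma_f(x^{(n)})\ge1$ for all $f$. Hence there are numbers
$\lambda_n\to1$ with $\lambda_nx^{(n)}\in D_+$. Since $y_a(\lambda x)/y_a(x)\to1$ as
$\lambda\to1$, uniformly in $x$, the rescaled sequence also tends to $\xi$. Along it,
$\liminf\sigma_f>1$ for some $f$. So (\ref{slack}) gives $\liminf P'/Q>1$, that is,
$t(\xi)>0$. In case (c), the sequence is moved into $D_-$ in the same way, and
(\ref{slack}) gives $\limsup P'/Q<1$.

\medskip
\noindent\textit{Step 3: correcting the representation.}
This step follows the idea of the basic lemma of \citet{KMS}: a continuous solution
is found first and is then approximated within the algebra.

For each $\xi\in Y$ there is an antisymmetric $F\times F$ matrix $\Omega$ with
$\psi+\Omega s>0$ at $\xi$. If $s=0$, take $\Omega=0$ by (a). If $s\ne0$, the values
of $s^{\top}\varphi$ over the vectors $\varphi>0$ fill $(0,\infty)$ when $s\ge0$,
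fill $(-\infty,0)$ when $s\le0$, and fill $\mathbb R$ otherwise. By (b) and (c), some
$\varphi>0$ has $s^{\top}\varphi=t$. The vector $z=\varphi-\psi$ is orthogonal to $s$,
so $\Omega=(zs^{\top}-sz^{\top})/s^{\top}s$ satisfies $\psi+\Omega s=\varphi$.

The same matrix works in a neighbourhood of $\xi$, and the condition is convex in
$\Omega$. A partition of unity therefore gives a continuous antisymmetric matrix
function $\Omega$ with $\psi+\Omega s>0$ on $Y$. By the Weierstrass theorem and
compactness, its entries may be taken in $\mathscr A$. Then $\varphi=\psi+\Omega s$
has strictly positive components in $\mathscr A$, and $\sum_fs_f\varphi_f=t$ because
$s^{\top}\Omega s=0$.

By the Lemma, there is a $k$ such that every $E^k\varphi_f$ has non-negative
coefficients. Multiplying $t=\sum_fs_f\varphi_f$ by $2E^{k+1}$ gives
\[
WE^k\,(P'-Q)=\sum_f(\sigma_f-1)\,T\,\frac W{\tau_f}\,E^k\varphi_f\ \in\K .
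\]
The theorem holds with $C=WE^k=W^{k+1}T^k$.\qed

\subsection*{Proof of Proposition \ref{propPay}}

Part (i). Write $Z=Z_\A$. Call $w\in\K$ \textit{affordable} if
$Z^k-1\succeq\delta w$ for some $k$ and some $\delta>0$. Non-negative combinations of
affordable elements are affordable, and so is every element of $\K$ that is dominated
by an affordable one. By (\ref{tele}), $x^{\mu_v}(\sigma_g-1)$ is affordable for every
node $v$ of floret $g$.

Let $\Gamma$ be the set of all products of the monomials $x^{\mu_v}$, where $v$ runs
over the nodes of $\A$. Multiplication by an element of $\Gamma$ preserves
affordability. Indeed, let $Z_v$ be the polynomial of the design obtained by deleting
the descendants of $v$. Then $Z\succeq Z_v\succeq1$, and $Z_v-c_vx^{\mu_v}$ has
non-negative coefficients. Hence
\[
Z^{k+1}-1\succeq Z_v(Z^k-1)\succeq\delta Z_vw\succeq\delta c_vx^{\mu_v}w .
\]

Fix $f$. It will be shown that $\sigma_f-1$ is affordable. For a set $\mathcal J$ of
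variables, let $\mathcal N(\mathcal J)$ be the set of nodes $v$ for which $x^{\mu_v}$
involves only variables in $\mathcal J$. Call $\mathcal J$ a \textit{selection} if it
contains at most one variable of each floret, and every floret represented in it has
a node in $\mathcal N(\mathcal J)$. The claim is that for each selection there is a
monomial $x^m$, in the variables of $\mathcal J$, such that $x^m(\sigma_f-1)$ is
affordable. The empty selection then gives the assertion.

The proof is by downward induction on $|\mathcal J|$. If $\mathcal N(\mathcal J)$
contains a node of floret $f$, the claim is clear. Otherwise, $\mathcal N(\mathcal J)$
contains a node $v$ of a floret $g$ that is not represented in $\mathcal J$. For if it
did not, consider a vertex of $\bar\Theta$ at which all the variables in $\mathcal J$
equal $1$. Only the nodes of $\mathcal N(\mathcal J)$ would have positive probability
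there, so $G_f$ would vanish, contrary to the assumption. This also settles the case
$|\mathcal J|=F$.

Each $\mathcal J\cup\{x_{gj}\}$ is a selection. Let $x^{m_j}$ be the monomial provided
for it by induction, let $d\ge1$ bound the degrees of these monomials, and put
$n=J_gd$. Let $\pi$ be the product of $x^{\mu_u}$ over $u\in\mathcal N(\mathcal J)$.
Replacing one factor of $\pi$ by that of its parent or of a child shows that
\[
\pi/x_e\in\Gamma\quad(x_e\in\mathcal J),\qquad\pi x_{gj}\in\Gamma\quad(j=1,\dots,J_g).
\]
Every monomial of $\sigma_g^n$ is divisible by some $x_{gj}^d$. Thus every monomial of
$\pi^{n+d}\sigma_g^n$ is the product of some $x^{m_j}$ and an element of $\Gamma$, and
$\pi^{n+d}\sigma_g^n(\sigma_f-1)$ is affordable. Since $\pi(\sigma_g-1)$ is
affordable, so is
\[
\pi^{n+d}(\sigma_g^n-1)=\sum_{i<n}\pi^{n+d-1}\sigma_g^i\cdot\pi(\sigma_g-1).
\]
The sum of these two elements is $\pi^{n+d}(\sigma_g^n\sigma_f-1)$, which dominates
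$\pi^{n+d}(\sigma_f-1)$. This proves the claim.

Hence there are $k$ and $\delta\in(0,1)$ with $Z^k\succeq1-\delta+\delta\sigma_f$ for
all $f$, and for every $\nu$,
\[
Z^{kF\nu}\succeq\prod_f(1-\delta+\delta\sigma_f)^\nu
=\mathbb E\prod_f\sigma_f^{\beta_f},
\]
where the $\beta_f$ are independent binomial variables with parameters $\nu$ and
$\delta$. Each product dominates $1$, and it dominates $U^L$ if all $\beta_f\ge L$.
The latter event has probability at least $1-\varepsilon$ for large $\nu$, which
proves (i).

\medskip
Part (ii). Fix a leaf $i$ of $\A$. Give the value $1/J$ to the variables that occur in
$x^{\mu_i}$, and let the others tend to $0$. These points lie in $D_-$, and $Z_\A$
stays bounded away from zero along them. Since $Z_\A\le Z_\B^{\rho}$ on $D_-$, the
same is true of $Z_\B$. Hence some leaf monomial of $\B$ involves only variables of
$x^{\mu_i}$. For large $n$, each monomial of $P=Z_\A^n$ contains a high power of some
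$x^{\mu_i}$, and it is therefore divisible by a leaf monomial of $\B$. So one can write
\[
P=\sum_bq_b\sum_mr_{bm}x^m,\qquad r_{bm}\ge0,
\]
where $b$ runs over the leaves of $\B$ and $q_b=c_bx^{\mu_b}$.

Let $L$ bound the path lengths of $\A^n$ and $\B$. If $r_{bm}>0$, then
\[
U^L/\sigma^{\mu_b}-1=(\sigma^m-1)+\sigma^m\bigl(U^L/\sigma^{\mu_b+m}-1\bigr)
\succeq x^m\bigl(U^L/\sigma^{\mu_b+m}-1\bigr),
\]
because $\sigma^m-x^m$ has non-negative coefficients. Choose $\varepsilon\in(0,1]$ with
$\varepsilon\sum_mr_{bm}\le1$ for all $b$. Multiply the last relation by
$\varepsilon r_{bm}q_b$, sum over $b$ and $m$, and use (\ref{fill}) for $Z_\B$ and for
$P$. This gives $U^L-Z_\B\succeq\varepsilon(U^L-P)$. With $k$ from part (i),
\[
Z_\A^{n+k}\succeq\varepsilon P+(1-\varepsilon)PU^L
\succeq\varepsilon P+(1-\varepsilon)U^L\succeq Z_\B ,
\]
which completes the proof.\qed

\subsection*{Proof of Theorem \ref{thPilot}}

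The polynomials of the studies that start in the states $\alpha$ and $\beta$ are
$A_N^\alpha=(\mathbf Z_\A^N\mathbf 1)_\alpha$ and
$B_M^\beta=(\mathbf Z_\B^M\mathbf 1)_\beta$. Let $L$ bound the path lengths of all the
designs in the two schemes. The row sums of $\mathbf Z$ are design polynomials, so
$\Lambda\ge1$ on $D_+$ and $\Lambda\le1$ on $D_-$. Also $\Lambda_\B(2\theta)>1$ for
$\theta\in\Theta$, so $\rho$ is finite.

First, there is an integer $c$ such that, for all $N$ and $\alpha$,
\begin{equation}\label{perron}
\bigl|\log A_N^\alpha-N\log\Lambda_\A\bigr|\le c\,|\log U|\quad\text{on }D,
\end{equation}
and likewise for $\B$. To see this, let $x\in D$, let $v$ be the positive right
eigenvector of $\mathbf Z_\A(x)$, and put $\omega(v)=\log(\max v/\min v)$. The left
side of (\ref{perron}) is at most $\omega(v)$. With $S$ the number of states, the
stochastic matrix $\Pi=\{(\mathbf I+\mathbf Z_\A(\bar x))/2\}^S$ has all its entries
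at least $\delta>0$. By irreducibility and the compactness of $\bar\Theta$, $\delta$
can be chosen independently of $x$. The contraction theorem of \citet{Bi} states that
such a matrix contracts Hilbert's projective metric by the factor
$(1-\delta)/(1+\delta)$. Since $\Pi\mathbf 1=\mathbf 1$, this gives
$\omega(\Pi v)\le\omega(v)(1-\delta)/(1+\delta)$. The matrix
$\{(\mathbf I+\mathbf Z_\A(x))/2\}^S$ has the eigenvector $v$, and its entries are
within a factor $\exp(SL|\log U|)$ of those of $\Pi$. Therefore
\[
\omega(v)\le2SL\,|\log U|+\frac{1-\delta}{1+\delta}\,\omega(v),
\]
which proves (\ref{perron}).

\medskip
Part (ii). By Proposition \ref{propNec} and (\ref{perron}), at every $x\in D$,
\[
N|\log\Lambda_\A|+(k_N+2c)|\log U|\ge M_N|\log\Lambda_\B| .
\]
Divide by $N$, let $N\to\infty$, and take the infimum over $x$.

\medskip
Part (i). Fix $l$ and put $m=\lfloor\rho l\rfloor$. By (\ref{perron}), the polynomials
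$P=U^{2c}A_l^\alpha$ and $Q=B_m^\beta$ satisfy $|\log P|\ge|\log Q|$ on $D$. Apply
Theorem \ref{thCat} with $V=U$ to each pair $\alpha,\beta$, and let $C$ be the product
of the catalysts obtained. With $U'=U^{2c+1}$, this gives the case $n=1$ of
\begin{equation}\label{blocks}
C(U')^nA_{nl}^\alpha\succeq CB_{nm}^\beta\qquad\text{for all }\alpha,\beta .
\end{equation}
For the induction step, the last block of the source is exchanged for the first block
of the target:
\begin{align*}
C(U')^{n+1}A_{(n+1)l}^\alpha
&=(U')^n\sum_\gamma(\mathbf Z_\A^{nl})_{\alpha\gamma}\,CU'A_l^\gamma
\ \succeq\ C(U')^nA_{nl}^\alpha\,B_m^\beta\\
&=\sum_{\gamma}(\mathbf Z_\B^{m})_{\beta\gamma}\,C(U')^nA_{nl}^\alpha
\ \succeq\ \sum_{\gamma}(\mathbf Z_\B^{m})_{\beta\gamma}\,CB_{nm}^{\gamma}
=CB_{(n+1)m}^\beta .
\end{align*}

Now let $n=\lfloor N/l\rfloor$ and $M=\lfloor\rho N\rfloor$, so that
$0\le M-nm\le n+\rho l$. By Proposition \ref{propCompl}(i),
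$A_N^\alpha\succeq A_{nl}^\alpha$, $\ U^{L(M-nm)}B_{nm}^\beta\succeq B_M^\beta$, and
$U^{k_0}\succeq C\succeq1$ for some $k_0$ that does not depend on $N$. Together with
(\ref{blocks}), these relations give
\[
U^kA_N^\alpha\succeq B_M^\beta,\qquad k=k_0+(2c+1)n+L(M-nm).
\]
The least $k=k_N$ for which $U^kA_N^\alpha\succeq B_M^\beta$ therefore satisfies
$\limsup k_N/N\le(2c+1+L)/l$. Since $l$ is arbitrary, $k_N=o(N)$. Proposition
\ref{propCompl}(ii) completes the proof.\qed

\end{document}
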